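\documentclass{article}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\RTS}{R^{\mathrm{TS}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\epsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem*{mainlemma}{Main Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{A Variance Threshold for the Bayes Optimality of\\ Thompson Sampling in Linear Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
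\maketitle

\begin{abstract}
We study linear bandit problems with finitely many arms, a shared Gaussian parameter and an unknown noise variance for each arm. For every variance distribution we determine, up to logarithmic factors, the Bayesian regret of Thompson sampling and that of the best policy. For normal-gamma priors there is a sharp threshold in the shape parameter $\alpha$. Suppose that each action lies in the span of the others. Then Thompson sampling is asymptotically Bayes optimal if and only if the variance has a finite mean, that is, $\alpha>1$. At $\alpha=1$ its regret is asymptotically three times the optimum. For $\alpha<1$ its regret grows like $T^{1-\alpha}$, while the optimum can be as small as the cube root of this.
\end{abstract}

\section{Introduction}
A learner in a bandit problem pays for information by playing actions that may be inferior, and the price depends on how noisy their rewards are. When noise levels are unknown, a Bayesian learner places a prior on them and is judged by its \emph{Bayesian regret}. \emph{Thompson sampling} (TS), which plays each action with the posterior probability that it is optimal \citep{thompson}, applies to such models without modification.

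\citet{ll} proposed normal-gamma priors for linear bandits with one unknown variance per arm. They treated independent arms and stated a regret bound slightly larger than $\sqrt{KT}$ for $K$ arms and $T$ rounds, assuming that the variance has a moment of order $5/2$. Their work raises the question of what a moment condition is really needed for. If the regret becomes large without one, the cause could be the problem itself or the algorithm. The question is relevant because commonly used diffuse gamma priors have shape $\alpha\le1$, where even the first moment is infinite.

We answer it for linear bandits in which the arms share a parameter. If $s$ denotes the variance of an arm, the Bayesian regret of TS is $\E\min\{s,T\}$ up to logarithmic factors, whatever the geometry of the actions. The optimal regret does depend on the geometry, through the least number $g$ of actions whose removal leaves a set that no longer spans. For a normal-gamma prior and $g\ge2$ we obtain the following, where $c_\alpha$ is explicit and the first row omits logarithmic factors.
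\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
 & Thompson sampling & Best policy\\ \hline
$\alpha<1$ & $T^{1-\alpha}$ & $T^{\max\{(1-\alpha)/3,\ 1-g\alpha\}}$\\
$\alpha=1$ & $3c_1\log^3T$ & $c_1\log^3T$\\
$\alpha>1$ & $c_\alpha\log^2T$ & $c_\alpha\log^2T$
\end{tabular}
\end{center}
For example, with 30 actions in general position in $\mathbb{R}^5$ and $\alpha=0.1$, the two rates are $T^{0.9}$ and $T^{0.3}$. Here TS uses the exact posterior of the true prior, and neither the prior nor the actions depend on $T$.

The mechanism is as follows. Suppose the two best arms differ by a small gap $\Delta$ and one of them has a large variance $s$. Ignoring the difference costs $T\Delta$, and resolving it by playing the noisy arm costs about $s/\Delta$. The linear structure offers a third option, which is to infer the noisy mean from clearly inferior but quiet arms at a cost of about $1/\Delta^2$. Averaging over $\Delta$ gives roughly $\min\{s,T^{1/3}\}$ with the third option and $\min\{s,T\}$ without it. We prove that TS does not use this option. The difficulty is that the relevant environments have polynomially small prior probability, so bounds that hold on average over the prior say too little about them.

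\subsection{Related Work}
For independent normal-gamma arms, \citet{saha} bound the regret of TS by $\widetilde O(\sqrt T)$, with a constant that is finite when $\alpha>1$. \citet{honda} show that the frequentist optimality of TS with unknown variances depends on the choice of noninformative prior. For linear bandits, \citet{zhao} give frequentist bounds in terms of the total variance. None of these works compares TS with the Bayes optimal policy.

\citet{lai} found the optimal Bayesian regret $c\log^2T$ for one-parameter exponential families, and our constant for variances with finite mean has the form of his. \citet{kaufmann} observed this growth for TS in simulations. \citet{atsidakou} proved polylogarithmic bounds for a Bayesian confidence bound algorithm, and noted the lack of prior-dependent lower bounds for linear bandits. Our main contribution concerns the regime in which Lai's constant is infinite.

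It is known that TS can overlook informative actions. \citet{ids} give Bayesian examples, \citet{end} show that it can be far from the instance-dependent lower bound, and \citet{singhvi} show that it is suboptimal when the horizon is proportional to the dimension. Closest to our mechanism is the observation of \citet{kk} that TS has no preference for low-noise actions. We determine when this affects the growth of the Bayesian regret under a fixed prior, and by how much. In the opposite direction, \citet{sellke} prove that with independent arms TS makes at most twice as many mistakes in expectation as any other policy.

Our upper bounds use the symmetry between the true and the sampled environment, following \citet{russo}. One step exchanges a single coordinate of the two environments; an exact exchange of unobserved arms appears in \citet{sellke}. Our lower bounds start from the standard two-point method. We do not use the regret estimates of \citet{ll}. Their Main Lemma bounds expected sample counts uniformly in $T$, which conflicts with the logarithmic lower bound of \citet{bk}.

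\subsection{Organization}
Section~\ref{sec:problem} defines the model, and Section~\ref{sec:main} states the results and the main lemma. Section~\ref{sec:ts} describes the posterior and a policy that attains the optimal rates. Section~\ref{sec:bounds} collects estimates under the prior. The results are proved in Section~\ref{sec:analysis} and discussed in Section~\ref{sec:discussion}.

\section{Problem Formulation}\label{sec:problem}
\subsection{Stochastic Linear Bandits}
Let $d\ge2$, and let $a_1,\dots,a_K$ be unit vectors that span $\mathbb{R}^d$, no two of them parallel. An \emph{environment} $\omega=(\theta,\tau)$ consists of $\theta\in\mathbb{R}^d$ and precisions $\tau_1,\dots,\tau_K>0$. Put $\mu_k\coloneqq a_k^\tr\theta$ and $s_k\coloneqq1/\tau_k$. The $l$th play of arm $k$ returns
\[
X_{k,l}=\mu_k+\sqrt{s_k}\,z_{k,l},
\]
where $z=(z_{k,l})$ is an array of independent standard normal variables, independent of $\omega$.

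Let $A_t$ be the arm played in round $t$ and $H_t$ the history before that round. We write $n_k=n_k(t)$ for the number of plays of arm $k$ in $H_t$, and $N_k\coloneqq n_k(T+1)$. Let $A^*$ be the optimal arm, $\Delta_k\coloneqq\mu_{A^*}-\mu_k$ and $\Delta_{\min}\coloneqq\min_{k\ne A^*}\Delta_k$. The conditional and Bayesian regrets of a policy are
\[
\rho(\omega)\coloneqq\E\Big[\sum_kN_k\Delta_k\Bigm|\omega\Big],\qquad R(T)\coloneqq\E\rho(\omega).
\]
We denote by $R^*(T)$ the infimum of $R(T)$ over all policies, which may depend on $T$ and the prior.

\subsection{Thompson Sampling}
In round $t$, TS draws $\tilde\omega=(\tilde\theta,\tilde\tau)$ from the posterior given $H_t$ and plays the optimal arm of $\tilde\omega$. Its Bayesian regret is $\RTS(T)$. Quantities computed from $\tilde\omega$ carry a tilde. Given $H_t$, the draw is independent of $(\omega,z)$, and
\begin{equation}\label{eq:sym}
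(H_t,\omega,\tilde\omega)\overset{d}{=}(H_t,\tilde\omega,\omega).
\end{equation}

\subsection{Normal-Gamma Linear Bandits}\label{sec:ng}
Throughout, $\theta\sim\mathcal N_d(0,\Lambda^{-1})$ with $\Lambda$ positive definite. The variances $s_1,\dots,s_K$ are independent of $\theta$ and are independent copies of a random variable $s\in(0,\infty)$, whose law is arbitrary unless stated otherwise. The prior is \emph{normal-gamma} if $1/s$ is gamma distributed with shape $\alpha$ and rate $\beta$. This is the conditionally conjugate form of the prior. It differs from that of \citet{ll}, where each arm has its own parameter, scaled by its own variance.

The \emph{redundancy} of the action set is
\[
g\coloneqq\min_{u\ne0}\#\{k:a_k^\tr u\ne0\}.
\]
Thus $1\le g\le K-d+1$, with equality on the right for actions in general position. Arm $k$ is \emph{isolated} if $a_k$ is outside the span of the other actions. We have $g\ge2$ exactly when no arm is isolated.

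For $j\ne k$, let $\varphi_{jk}$ be the density of $D_{jk}\coloneqq\mu_j-\mu_k$, and put
\[
h_{jk}\coloneqq\varphi_{jk}(0)\Pr(D_{ji}>0\text{ for all }i\ne j,k\mid D_{jk}=0),
\]
\[
h_k\coloneqq\sum_{j\ne k}h_{jk},\qquad h\coloneqq\sum_kh_k,\qquad h_0\coloneqq\sum_{k\text{ isolated}}h_k .
\]
The actions lie on a sphere, so each is a vertex of their convex hull and no three are on a line. Hence $D_{ji}$ is a nondegenerate Gaussian given $D_{jk}$ whenever $i,j,k$ are distinct. Moreover, $h_{jk}>0$ if $[a_j,a_k]$ is an edge of the hull, so every $h_k$ is positive. On $(0,\infty)$ the gap $\Delta_k$ has the density $\sum_{j\ne k}\varphi_{jk}(x)\Pr(A^*=j\mid D_{jk}=x)$, which is bounded and tends to $h_k$ as $x\downarrow0$.

We put $L\coloneqq\log T$ and always take $T$ sufficiently large. Positive constants $c,C$ depend only on the actions and the prior, and $C_\eps$ may also depend on a parameter $\eps\in(0,1/10]$. Limits in $T$ are taken with $\eps$ fixed. We write $\E[X;F]$ for $\E[X\ind_F]$, and $\widetilde\Theta$ hides powers of $L$.

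\section{Main Result}\label{sec:main}
Order the variances as $s_{(1)}\ge\dots\ge s_{(K)}$ and define
\[
m(S)\coloneqq\E[s\wedge S],\qquad M\coloneqq\min\big\{s_{(1)},\ s_{(g)}^{2/3}T^{1/3},\ T\big\}.
\]

\begin{thm}[Regret Rates]\label{thm:rates}
For every variance distribution,
\[
cL^{-15}m(T)\le\RTS(T)\le CL^2m(T),\qquad c\,\E M\le R^*(T)\le CL^2\,\E M .
\]
\end{thm}

Logarithmic factors decide the comparison at the threshold, so there we need exact constants.

\begin{thm}[Exact Constants]\label{thm:const}
Suppose that $\E s^{-3/2}<\infty$.
\begin{enumerate}[(i)]
\item If $\E s<\infty$, then $\RTS(T)\sim R^*(T)\sim\frac12h\,\E[s]\,L^2$.
\item If $\Pr(s>x)\sim\beta/x$ as $x\to\infty$ for some $\beta>0$, then
\[
\RTS(T)\sim\frac{\beta h}{6}L^3,\qquad R^*(T)\sim\frac{\beta(h+2h_0)}{18}L^3 .
\]
\end{enumerate}
\end{thm}

\begin{coro}[Normal-Gamma Threshold]\label{cor:ng}
Let the prior be normal-gamma and let $g\ge2$. Then
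\[
\lim_{T\to\infty}\frac{\RTS(T)}{R^*(T)}=\begin{cases}1,&\alpha>1,\\3,&\alpha=1,\\\infty,&\alpha<1.\end{cases}
\]
For $\alpha<1$ and any $g\ge1$ we have $\RTS(T)=\widetilde\Theta(T^{1-\alpha})$ and $R^*(T)=\widetilde\Theta\big(T^{\max\{(1-\alpha)/3,\,1-g\alpha\}}\big)$.
\end{coro}

All upper bounds on $R^*$ are attained by Algorithm~\ref{alg} below. The lower bounds on $R^*$ only compare environments with equal variances, so they also hold for a learner who is told the variances.

\subsection{Statement of the Main Lemma}
\begin{definition}
Put $B\coloneqq L^2m(T)$ and $\ell(x,s)\coloneqq\min\{L,\log_+(Tx^2/s)\}$. For the optimal arm let $I_k=J_k=0$, and for every other arm let
\[
I_k\coloneqq\frac{2s_k}{\Delta_k}\,\ell(\Delta_k,s_k),\qquad
J_k\coloneqq\begin{cases}\min\{Ls_k/\Delta_k,\sqrt{Ls_kT}\},&s_k\le T,\\T\sqrt L,&s_k>T.\end{cases}
\]
\end{definition}

The main lemma allows TS to start after an arbitrary initial phase.

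\begin{mainlemma}
Let $\cE_1\subset\dots\subset\cE_T=\cE$ be events such that $\cE_t$ is determined by $H_t$. Suppose that a policy plays round $t$ by TS on $\cE_t$, and put $R'\coloneqq\sum_t\E[\Delta_{A_t};\cE_t]$. Then, uniformly over such policies,
\begin{enumerate}[(a)]
\item $R'\le C\sum_k\E[J_k;\cE]+CL^{3/2}$,
\item $R'\le\sum_k\E[I_k;\cE]+o(B)$, provided that $\E s^{-3/2}<\infty$.
\end{enumerate}
\end{mainlemma}

\section{Thompson Sampling with Unknown Variances}\label{sec:ts}
Let $\hat\mu_{k,n}$ and $\hat s_{k,n}$ be the sample mean and the unbiased sample variance of the first $n$ rewards of arm $k$. We omit $n$ when $n=n_k$. The posterior of $\theta$ is a mixture of Gaussians, and we work with its two conditional laws.

\begin{lemma}\label{lem:post}
\begin{enumerate}[(i)]
\item Given $(H_t,\tilde\tau)$ we have $\tilde\theta\sim\mathcal N_d(\bar\theta,V^{-1})$, where $V=\Lambda+\sum_in_i\tilde\tau_ia_ia_i^\tr$. Moreover, $\|a_i\|^2_{V^{-1}}\le\tilde s_i/n_i$ and
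\[
\|\bar\theta-\theta\|_V^2\le Q\coloneqq\theta^\tr\Lambda\theta+\sum_{i:\,n_i\ge1}\tilde\tau_in_i(\hat\mu_i-\mu_i)^2 .
\]
\item If $\E s^{-3/2}<\infty$, there is an almost surely finite $Y_i$, depending only on $s_i$ and $(z_{i,l})_{l\ge1}$, such that $\E[\tilde\tau_i\mid H_t,\tilde\theta]\le Y_i$ whenever $n_i\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The conditional density in (i) is proportional to $e^{-q/2}$, where $q(\vartheta)=\vartheta^\tr\Lambda\vartheta+\sum_i\tilde\tau_in_i(\hat\mu_i-a_i^\tr\vartheta)^2$. Hence $\|\bar\theta-\theta\|_V^2=q(\theta)-\min q\le Q$. The bound on $a_i$ follows from $V\succeq n_i\tilde\tau_ia_ia_i^\tr$.

For (ii), put $n=n_i$ and $y=\sum_{l\le n}(X_{i,l}-\tilde\mu_i)^2$. The conditional mean is
\[
\phi_n(y)\coloneqq\frac{\E[\tau_1^{1+n/2}e^{-y\tau_1/2}]}{\E[\tau_1^{n/2}e^{-y\tau_1/2}]},
\]
with expectations under the prior and $y$ held fixed. This is nonincreasing in $y$, and $\phi_1(0)<\infty$. For $n\ge2$ we have $y\ge nb$, where $b\coloneqq\inf_{n\ge2}\frac{n-1}n\hat s_{i,n}$ is positive by the law of large numbers. For fixed $b$, put $\chi(x)=xe^{-bx}$. Choose $c>0$ with $p\coloneqq\Pr(\chi(\tau_1)\ge c)>0$, and $x_0$ with $\chi\le c$ on $[x_0,\infty)$. Then $\phi_n(nb)\le x_0+\E[\tau_1]/p$ for all $n$. So we may take $Y_i=\max\{\phi_1(0),\sup_{n\ge2}\phi_n(nb)\}$.
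\end{proof}

\subsection{Algorithm with Indirect Exploration}
The following policy first explores the quietest basis of actions, whether or not these actions appear good. It needs the prior only in its TS phase. Let $C_1$ be the largest $\ell_1$-norm of the coordinates of an action in a basis formed by actions.

\begin{algorithm}[H]
\caption{Indirect Exploration Followed by TS (halted after $T$ plays)}\label{alg}
\begin{algorithmic}
\State Play each arm $n_0=1+\lceil4800L\rceil$ times, and put $\hat s_+=\max_k\hat s_{k,n_0}$
\State Choose a basis $\{a_k:k\in\mathcal B\}$ that minimizes $\hat s_\circ=\max_{k\in\mathcal B}\hat s_{k,n_0}$
\State Put $\delta_1=\hat s_\circ/\hat s_+$ and $\delta_2=(\hat s_\circ/T)^{1/3}$
\For{$n=n_0,n_0+1,\dots$}
\State Solve $a_k^\tr\hat\theta=\hat\mu_{k,n}$, $k\in\mathcal B$, and put $v_n=5C_1\sqrt{L\hat s_\circ/n}$
\State Let the \emph{leader} be the arm that maximizes $a_k^\tr\hat\theta$ over all $k$
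\If{its estimate exceeds all others by more than $2v_n$} play the leader until the end
\ElsIf{$v_n>\max\{\delta_1,\delta_2\}$} play each arm in $\mathcal B$ once
\ElsIf{$\delta_1\le\delta_2$} play the leader until the end
\Else{} run TS until the end
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Distributions and Bounds}\label{sec:bounds}
Put $n_0\coloneqq1+\lceil48L/\eps^2\rceil$, so that Algorithm~\ref{alg} corresponds to $\eps=1/10$. An environment is \emph{plausible} in round $t$ if $\|\theta\|\le C_0\sqrt L$ and, for all $k$,
\[
|\hat\mu_{k,n}-\mu_k|\le4\sqrt{Ls_k/n}\quad(1\le n\le n_k),\qquad|\log(\hat s_{k,n}/s_k)|\le\eps\quad(n_0\le n\le n_k).
\]
Let $\cG$ be the event that the true environment satisfies these conditions with $T$ in place of each $n_k$. Finally, put $Z_k\coloneqq\max_{n\le T}\sqrt{n/s_k}\,|\hat\mu_{k,n}-\mu_k|$, which is independent of $\omega$.

\begin{lemma}\label{lem:conc}
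For a suitable $C_0$ we have $\Pr(\cG^c)\le CT^{-7}$. Moreover, $\Pr(Z_k^2>2x)\le CL^2e^{-x}$ for $0\le x\le3L$.
\end{lemma}
\begin{proof}
Chernoff's bound gives $\Pr(|\log(\chi_n^2/n)|>\eps)\le2e^{-n\eps^2/6}$. The first claim follows from this, the Gaussian tail bound and a union bound. For the second, cover $[1,T]$ by $O(L^2)$ intervals whose endpoints have ratio $1+1/L$. On each interval, the exponential maximal inequality bounds the probability by $2e^{-x/(1+1/L)}\le2e^{3-x}$.
\end{proof}

By \eqref{eq:sym}, the draw $\tilde\omega$ is also plausible except with probability $CT^{-7}$. The next lemma lets us discard rare events without losing control of the heavy tail of $s_k$.

\begin{lemma}\label{lem:J}
\begin{enumerate}[(i)]
\item $\E[J_k\mid\tau]\le CL^2(1+s_k\wedge T)$, and so $\E J_k\le CB$.
\item If $j\ne k$ and $\Pr(F\mid s_k,D_{jk})\le p$ on $\{0<D_{jk}\le1\}$, then $\E[J_k;A^*=j,F]\le C(p+1/L)B$.
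\item $I_k\le2J_k$ on $\{\Delta_k\le1\}$, and $\E[I_k;\Delta_k>1]\le CB/L$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\Delta_k>1$, then $J_k\le L(s_k\wedge T)$. For $s\le T$,
\[
\int_0^1\min\{Ls/x,\sqrt{LsT}\}\,dx\le Ls\big(1+\log_+(T/s)\big)\le CL^2(1+s).
\]
On $\{A^*=j\}$ we have $\Delta_k=D_{jk}$, which has a bounded density and is independent of $\tau$. This gives (i) and (ii), since $m(T)\ge m(1)>0$. Part (iii) follows from $I_k\le2\min\{Ls_k/\Delta_k,\sqrt{s_kT},T\Delta_k\}$ and the fact that $I_k=0$ when $\Delta_k\le1$ and $s_k>T$.
\end{proof}

The exact constants come from the integral
\begin{equation}\label{eq:psi}
\psi(s,b)\coloneqq\int_0^b\frac{2s}x\,\ell(x,s)\,dx=s\int_0^{\log_+(Tb^2/s)}\min\{L,y\}\,dy .
\end{equation}
Note that $\psi(s,b)\le L^2s+L$ for $b\le1$, and that $\psi(s,b)\ge s/2$ if $Tb^2\ge es$.

\begin{lemma}\label{lem:psi}
Let $b_0\in(0,1]$, $b_1>0$ and $S\le\infty$ depend on $T$, with $|\log b_0|+|\log b_1|=o(L)$ and $S\ge T^{1-o(1)}$. Put
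\[
\Psi_1\coloneqq\E\psi(s\wedge S,b_0),\qquad\Psi_2\coloneqq\E\psi(s\wedge S,\min\{b_0,b_1/s\}).
\]
If $\E s<\infty$, then $\Psi_1\sim\Psi_2\sim\frac12\E[s]L^2$. If $\Pr(s>x)\sim\beta/x$, then $\Psi_1\sim\beta L^3/6$ and $\Psi_2\sim\beta L^3/18$.
\end{lemma}
\begin{proof}
For fixed $s$, both integrands divided by $L^2$ tend to $s/2$ and are at most $s+1$. The first claim follows by dominated convergence.

For the second claim, the events $\{s\le1\}$ and $\{s>S\}$ contribute $O(L^2)$. If $1<s\le S$, put $y=(\log s)/L$. The integrands vanish for $y>1$. Uniformly in $y\in[0,1]$ they equal
\[
\tfrac12sL^2\big((1-y)^2+o(1)\big)\quad\text{and}\quad\tfrac12sL^2\big((1-3y)_+^2+o(1)\big).
\]
Since $\E[s;1<s\le x]\sim\beta\log x$, the law of $y$ weighted by $s/(\beta L)$ converges weakly on $[0,1]$ to Lebesgue measure. The two limiting integrals are $1/3$ and $1/9$.
\end{proof}

\section{Regret Analysis}\label{sec:analysis}
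We first show that TS rarely plays clearly inferior arms, even when environments are weighted by the variance of another arm. We then prove the lower bounds and the Main Lemma, and finally apply the latter to TS and to Algorithm~\ref{alg}.

\subsection{Regular Rounds}
In a round played by TS, write $j=A^*$ and $k=A_t$, and put
\[
r\coloneqq\mu_j-\mu_k\ge0,\qquad\tilde r\coloneqq\tilde\mu_k-\tilde\mu_j\ge0,\qquad e_i\coloneqq\sqrt{\hat s_i/n_i}.
\]
The round is \emph{regular} if $j\ne k$, both $\omega$ and $\tilde\omega$ are plausible, and $n_j,n_k\ge n_0$. Exchanging $\omega$ with $\tilde\omega$ exchanges $(j,r)$ with $(k,\tilde r)$ and preserves regularity. In a regular round, for $i\in\{j,k\}$, both $\mu_i$ and $\tilde\mu_i$ are within $5\sqrt Le_i$ of $\hat\mu_i$. Hence
\begin{equation}\label{eq:gap}
r+\tilde r=(\mu_j-\tilde\mu_j)+(\tilde\mu_k-\mu_k)\le10\sqrt L\,(e_j+e_k).
\end{equation}

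\subsection{Expected Sample Counts}
\begin{lemma}\label{lem:count}
Let $i,j,k$ be distinct arms, let $1\le S\le T$, and put
\[
\cR\coloneqq\{A^*=j,\ \Delta_i\ge\eps,\ s_i\le1/\eps,\ s_j\le1/\eps,\ |z_{k,1}|\ge\eps\}.
\]
Then TS satisfies $\E[(s_k\wedge S)N_i;\cR]\le C_\eps L^6m(S)$.
\end{lemma}
\begin{proof}
Put $f(x)=x\wedge S$. We must bound $\sum_t\E[f(s_k);\cR,A_t=i]$. Let $\mathcal P_t$ be the event that $\omega$ and $\tilde\omega$ are both plausible. Rounds outside $\mathcal P_t$ contribute $O(T^{-5})$.

On $\cR\cap\mathcal P_t\cap\{A_t=i\}$, either $\min\{n_i,n_j\}<n_0$, or \eqref{eq:gap} gives $\eps\le10\sqrt L(e_i+e_j)$ with $\hat s_i,\hat s_j\le2/\eps$. In both cases $\min\{n_i,n_j\}<n'$ for a fixed integer $n'\le C_\eps L$. The rounds with $n_i<n'$ contribute at most $n'm(S)$.

It remains to treat the rounds with $n_j<n'$. By \eqref{eq:sym},
\[
\sum_t\Pr(A^*=j,\ n_j<n')=\sum_t\Pr(A_t=j,\ n_j<n')\le n',
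\]
so the event $\{s_k\le L^5\}$ contributes at most $n'L^5$. If $s_k>L^5$, then on $\cR\cap\mathcal P_t$ we have $|X_{k,1}|\ge\eps L^{5/2}-C_0\sqrt L\ge5L^2$. The remaining rounds therefore lie in
\[
\mathcal H_t\coloneqq\{n_j<n'\}\cap\{n_k=0\text{ or }|X_{k,1}|\ge5L^2\},
\]
which is determined by $H_t$. By \eqref{eq:sym}, they contribute at most
\[
\sum_t\E[f(s_k);A^*=j,\mathcal H_t,\mathcal P_t]=\sum_t\E[f(\tilde s_k);A_t=j,\mathcal H_t,\mathcal P_t].
\]
We claim that on $\mathcal H_t$,
\begin{equation}\label{eq:claim}
\E[f(\tilde s_k);A_t=j,\mathcal P_t\mid H_t]\le C_\eps\,\E[f(s_k);A_t=j\mid H_t].
\end{equation}
At most $n'$ rounds have $A_t=j$ and $n_j<n'$, so \eqref{eq:claim} bounds the last sum by $C_\eps n'm(S)$ and proves the lemma.

If $n_k\ge n_0$, then $\tilde s_k\le2s_k$ on $\mathcal P_t$, and \eqref{eq:claim} follows. If $n_k<n_0$, consider the map that exchanges $s_k$ with $\tilde s_k$ and fixes all other coordinates of $(\omega,\tilde\omega)$. It preserves $A_t$, and it preserves the product of two copies of the prior. The conditional density of $(\omega,\tilde\omega)$ with respect to this product is proportional to the product of the two likelihoods. It is unchanged by the map if $n_k=0$. Otherwise its logarithm changes by
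\begin{equation}\label{eq:change}
\tfrac12n_k\,|\tau_k-\tilde\tau_k|\,\big|(\hat\mu_k-\mu_k)^2-(\hat\mu_k-\tilde\mu_k)^2\big|
\end{equation}
in absolute value. Put $s'=s_k\wedge\tilde s_k$. On $\mathcal P_t$, plausibility at $n=1$ and $|X_{k,1}|\ge5L^2$ force $s'\ge L^3$. Also $|\mu_k-\tilde\mu_k|\le2C_0\sqrt L$, and one of these two means is within $4\sqrt{Ls'/n_k}$ of $\hat\mu_k$. Thus \eqref{eq:change} is at most $CL(\sqrt{n_k/s'}+n_k/s')\le C_\eps$. Changing variables by the map proves \eqref{eq:claim}.
\end{proof}

\subsection{Lower Bounds}
The three lemmas of this subsection hold for every policy.

\begin{lemma}\label{lem:two}
Let $j$ and $k$ be the best and second best arms of $\omega$, and put $\Delta=\Delta_k$. Let $a_j^\tr u=0$, $a_k^\tr u=1$ and $0<\eta\le1$. Put $\omega'=(\theta',\tau)$, where $\theta'=\theta+(1+\eta)D_{jk}u$. Then
\[
\rho(\omega)+\rho(\omega')\ge\frac{\eta\Delta T}4e^{-\kappa},\qquad\kappa\coloneqq\frac{(1+\eta)^2\Delta^2}2\sum_i\frac{(a_i^\tr u)^2}{s_i}\,\E[N_i\mid\omega].
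\]
The same holds if all expectations are also conditioned on a common value of $X_{k,1}$. The map $\theta\mapsto\theta'$ is linear with determinant $-\eta$.
\end{lemma}
\begin{proof}
Under $\omega$, every play of an arm other than $j$ costs at least $\Delta$. Under $\omega'$, every play of $j$ costs at least $\eta\Delta$. Apply Lemma~\ref{lem:bh} to the event $\{N_j<T/2\}$. Fixing $X_{k,1}$ only removes one term from the relative entropy. The determinant is $1+(1+\eta)(a_j-a_k)^\tr u=-\eta$.
\end{proof}

Put $\Theta_{jk}\coloneqq\{\|\theta\|\le1/\eps,\ D_{ji}\ge\eps\text{ for all }i\ne j,k\}$. The function
\[
p_{jk}^\eps(x)\coloneqq\varphi_{jk}(x)\Pr(\Theta_{jk}\mid D_{jk}=x)
\]
is continuous at $0$. It increases as $\eps$ decreases, and $p_{jk}^\eps(0)\to h_{jk}$ as $\eps\to0$.

\begin{lemma}\label{lem:lowM}
$R(T)\ge c\,\E M$.
\end{lemma}
\begin{proof}
Choose $u$ such that $\mathcal C=\{i:a_i^\tr u\ne0\}$ has $g$ elements. Since $1\le g<K$ and the graph of a polytope is connected, some edge $[a_j,a_k]$ has $j\notin\mathcal C$ and $k\in\mathcal C$. Scale $u$ so that $a_k^\tr u=1$. As $h_{jk}>0$, we may fix $\eps$ such that $p^\eps_{jk}\ge c$ on $[0,\eps]$.

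Consider variances with $s_k=s_{(1)}$ and $s_i\ge s_{(g)}$ for all $i\in\mathcal C$. Given the order statistics, this has probability at least $1/K!$. Put $\delta=\eps\sqrt{M/T}$. Then $\delta\le\eps$, $T\delta^2\le s_{(1)}$ and $T\delta^3\le s_{(g)}$.

Let $\theta\in\Theta_{jk}$ satisfy $\delta/2\le D_{jk}\le\delta$, and apply Lemma~\ref{lem:two} with $\eta=1$. Every arm other than $j,k$ has a gap of at least $\eps$, so
\[
\kappa\le2T\delta^2/s_{(1)}+C\delta^2\rho(\omega)/s_{(g)} .
\]
Thus either $\rho(\omega)\ge T\delta$ or $\kappa\le C$. In both cases $\rho(\omega)+\rho(\omega')\ge cT\delta$. The set of these $\theta$ has probability at least $c\delta$, and the prior densities at $\theta$ and $\theta'$ are comparable because both points stay in a fixed ball. Integration gives $\E[\rho(\omega)\mid\tau]\ge cT\delta^2\ge cM$.
\end{proof}

For the sharp bound, let $1\le S\le T$ and let $b_k\colon(0,\infty)\to(0,1/L]$ be measurable functions. Let $\cR_{jk}$ be the event that $\theta\in\Theta_{jk}$ and
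\[
0<D_{jk}\le b_k(s_k),\qquad s_k\ge\eps,\qquad\eps\le s_i\le1/\eps\ \ (i\ne k),\qquad\eps\le|z_{k,1}|\le1/\eps .
\]
The amount of indirect exploration is measured by
\[
\Xi\coloneqq\sum\E\big[b_k(s_k)(s_k\wedge S)N_i;\cR_{jk}\big],
\]
where the sum runs over distinct $i,j,k$ such that $k$ is not isolated.

\begin{lemma}\label{lem:low}
There are $\gamma=\gamma(\eps)\in(0,1)$ and numbers $h_k^\eps$, with $h_k^\eps\to h_k$ as $\eps\to0$, such that uniformly over policies,
\[
(1+4\eps)R(T)+C_\eps\Xi\ge\sum_k\big(h_k^\eps-o(1)\big)\,\E\big[\psi(s\wedge S,\gamma b_k(s));s\ge\eps\big].
\]
\end{lemma}
\begin{proof}
For each pair $j\ne k$ fix $u$ with $a_j^\tr u=0$ and $a_k^\tr u=1$. If $k$ is isolated, take $u$ orthogonal to all other actions. On $\cR_{jk}$ apply Lemma~\ref{lem:two} with $\eta=\eps$, conditionally on $X_{k,1}$. Write $\rho,\rho'$ for the two conditional regrets, $\bar N_i=\E[N_i\mid\omega,X_{k,1}]$ and $\bar s=s_k\wedge S$.

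For every $y>0$ we have $\kappa+ye^{-\kappa}\ge\log_+y$. Take $y=\gamma^2T\Delta^2/\bar s$ and multiply by $2\bar s/\Delta$. This gives
\begin{equation}\label{eq:low}
(1+\eps)^2\Delta\bar N_k+C_\eps\Delta\bar s\sum_{i\ne j,k}\bar N_i+\frac{8\gamma^2}\eps(\rho+\rho')\ge\frac{2\bar s}\Delta\,\ell(\gamma\Delta,\bar s),
\end{equation}
where the sum over $i$ is absent if $k$ is isolated. We integrate over $\cR_{jk}$ and sum over all pairs.

The first two terms give at most $(1+\eps)^2R(T)+C_\eps\Xi$. On $\cR_{jk}$, the vectors $\theta,\theta'$ and the standardized values of $X_{k,1}$ under $\omega,\omega'$ are bounded by $C_\eps$. So, given $\tau$, the joint densities at $(\theta,X_{k,1})$ and $(\theta',X_{k,1})$ differ by a factor of at most $C_\eps$. A change of variables yields $\E[\rho';\cR_{jk}]\le C_\eps R(T)$. We can therefore choose $\gamma$ so that the third terms sum to at most $\eps R(T)$.

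By independence and \eqref{eq:psi}, the right side of \eqref{eq:low} gives the stated bound with
\[
h_k^\eps=\Pr(\eps\le s\le1/\eps)^{K-1}\Pr(\eps\le|z_{1,1}|\le1/\eps)\sum_{j\ne k}p_{jk}^\eps(0).\qedhere
\]
\end{proof}

\subsection{Proof of the Main Lemma}
\begin{proof}
All rounds below are restricted to $\cE_t$, and again $j=A^*$ and $k=A_t$.

\medskip\noindent\emph{Step 1: irregular rounds.}
By Lemma~\ref{lem:conc} and the Cauchy--Schwarz inequality, rounds in which $\omega$ or $\tilde\omega$ is implausible cost $o(1)$. Every other round costs at most $2C_0\sqrt L$. At most $Kn_0$ rounds have $n_k<n_0$. By \eqref{eq:sym}, the expected number with $n_j<n_0$ obeys the same bound. So irregular rounds cost at most $C_\eps L^{3/2}$.

\medskip\noindent\emph{Step 2: proof of (a).}
Apply \eqref{eq:sym} to the regular rounds with $e_j>\eps e_k$. The cost of all regular rounds becomes $R_1+R_2$, where
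\[
R_1\coloneqq\sum_t\E[r;\text{regular},\ e_j\le\eps e_k],\qquad R_2\coloneqq\sum_t\E[\tilde r;\text{regular},\ e_k>\eps e_j].
\]
Every round in either sum has $e_j\le e_k/\eps$. By \eqref{eq:gap} and plausibility it satisfies $r+\tilde r\le w$, where $w\coloneqq C_\eps\sqrt{Ls_k/n_k}$ if $s_k\le T$ and $w\coloneqq C_\eps\sqrt L$ otherwise.

Put $w_t\coloneqq w$ on the event $\cE_t\cap\{k\ne j,\ n_k\ge1,\ \Delta_k\le w\}$, and $w_t\coloneqq0$ elsewhere. Then $r+\tilde r\le w_t$ in both sums, and $w_t$ depends on $\tilde\omega$ only through $\tilde\theta$. If $s_k\le T$ and $w_t>0$, then $n_k\le\min\{T,C_\eps Ls_k/\Delta_k^2\}$. Each value of $n_k$ occurs at most once among the plays of arm $k$, and $\sum_{1\le n\le x}n^{-1/2}\le2\sqrt x$. Hence, for each arm $k$,
\begin{equation}\label{eq:w}
\sum_{t:\,A_t=k}w_t\le C_\eps J_k\ind_\cE .
\end{equation}
This is immediate when $s_k>T$. Taking $\eps=1/10$ proves (a). In particular, $R'\le CB$.

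\medskip\noindent\emph{Step 3: exceptional environments.}
For (b), define
\[
F_k\coloneqq\{s_k>T\}\cup\Big\{\max_iZ_i^2>L^{1/8}\Big\}\cup\Big\{\theta^\tr\Lambda\theta+\sum_{i\ne k}s_iY_i>L^{1/8}\Big\}.
\]
We have $\E[J_k;s_k>T]\le\sqrt L\,m(T)$. Given $(s_k,D_{jk})$, the other two events have probability $o(1)$, uniformly on $\{0<D_{jk}\le1\}$. Thus Lemma~\ref{lem:J} gives $\E[J_k;F_k]=o(B)$. By \eqref{eq:w}, we may remove from $R_1$ and $R_2$ all plays of arm $k$ on $F_k$, at a cost of $o(B)$.

\medskip\noindent\emph{Step 4: the sum $R_1$.}
Put $\delta=r+\tilde r\le4C_0\sqrt L$. Rounds with $\delta\le1/T$ cost at most $1$ in total. We next remove the rounds in which
\begin{equation}\label{eq:dev}
n_k(\tilde\mu_k-\hat\mu_k)^2>2\tilde s_k\big(\ell(\delta,\tilde s_k)+\eps L\big).
\end{equation}
Cover the remaining range of $\delta$ by $O(L)$ intervals $(x/2,x]$ with $x\le C\sqrt L$. For $\delta$ in such an interval, \eqref{eq:dev} implies that some pair of distinct arms $j,k$ satisfies
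\[
|\tilde\mu_j-\tilde\mu_k|\le x,\qquad n_k(\tilde\mu_k-\hat\mu_k)^2>2\tilde s_k\big(\ell(x,\tilde s_k)+\eps L-2\big).
\]
This event involves only $(H_t,\tilde\omega)$, so its probability is unchanged if $\tilde\omega$ is replaced by $\omega$. For a fixed pair, $D_{jk}$, $s_k$ and $Z_k$ are independent. By Lemma~\ref{lem:conc} the probability is at most $CxL^2T^{-\eps}\,\E e^{-\ell(x,s)}$. Each such round costs at most $x$, and
\[
Tx^2\,\E e^{-\ell(x,s)}\le x^2+\E\min\{Tx^2,s\}\le CLm(T).
\]
So the rounds satisfying \eqref{eq:dev} cost at most $CL^4T^{-\eps}m(T)=o(B)$.

In each remaining round of $R_1$ we have $e_j\le\eps e_k$, $Z_k\le L^{1/16}$ and $|\log(\tilde s_k/s_k)|\le2\eps$. From $\delta\le|\mu_j-\tilde\mu_j|+|\mu_k-\hat\mu_k|+|\tilde\mu_k-\hat\mu_k|$ we obtain
\[
\delta\sqrt{n_k/s_k}\le11\eps\sqrt L+L^{1/16}+e^\eps\sqrt{2\big(\ell(\delta,s_k)+2\eps+\eps L\big)}.
\]
Since $\ell\le L$, squaring gives $n_k\le s_k(2\ell(\delta,s_k)+C\eps L)/\delta^2$ with $C$ independent of $\eps$. The right side decreases in $\delta$ once $C\eps L\ge2$, so we may replace $\delta$ by $\Delta_k\le\delta$. As $n_k\ge1$, this also bounds the number of remaining plays of arm $k$. They occur only on $\cE\cap\{s_k\le T\}$, and their total cost is at most
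\[
I_k+\min\{T\Delta_k,\ C\eps Ls_k/\Delta_k\}\le I_k+C\sqrt\eps\,J_k .
\]
Therefore $R_1\le\sum_k\E[I_k;\cE]+C\sqrt\eps\,B+o(B)$.

\medskip\noindent\emph{Step 5: the sum $R_2$.}
We show that $R_2=o(B)$. Put $y=L^{3/8}\sqrt{s_k/n_k}$. By \eqref{eq:w}, the rounds with $\tilde r\le y$ cost at most $C_\eps L^{-1/8}B$.

Next condition on $(\omega,z,H_t,\tilde\theta)$, which determines $k$, $w_t$ and $F_k$. Outside $F_k$, Lemma~\ref{lem:post}(ii) and Markov's inequality show that
\[
\sum_{i\ne k,\ n_i\ge1}\tilde\tau_is_i>L^{1/4}
\]
has conditional probability at most $L^{-1/8}$. These rounds also cost at most $C_\eps L^{-1/8}B$. In all other rounds of $R_2$ we have $Q\le L^{1/8}(3+L^{1/4})\le\sqrt L$, since $\tilde\tau_ks_k\le2$. By Lemma~\ref{lem:post}(i) they also satisfy
\[
v\coloneqq\|a_k-a_j\|_{V^{-1}}\le2(e_j+e_k)\le C_\eps\sqrt{s_k/n_k}.
\]

Now fix an arm $k$ and condition instead on $\mathcal F=(\omega,H_t,\tilde\tau)$, which determines $j$, $Q$, $v$ and $y$. Restrict to the $\mathcal F$-measurable event that $j\ne k$, $n_k\ge1$ and these bounds on $Q$ and $v$ hold. Then $U\coloneqq\tilde\mu_k-\tilde\mu_j$ is Gaussian with standard deviation $v$ and mean at most $-\Delta_k+v\sqrt Q\le vL^{1/4}$. We have $\tilde r=U$ if arm $k$ is played, and $U_+\le\tilde r$ whichever arm is played. By Lemma~\ref{lem:gauss}, the remaining conditional cost for arm $k$ is at most
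\[
\E[U;U>y\mid\mathcal F]\le\frac{\E[U_+^2\mid\mathcal F]}y\le\frac{(L^{1/4}+2)v}y\,\E[U_+\mid\mathcal F]\le C_\eps L^{-1/8}\,\E[\tilde r\mid\mathcal F].
\]
By \eqref{eq:sym}, $\sum_t\E[\tilde r;\cE_t]=R'\le CB$. Summing over $t$ and $k$ gives $R_2=o(B)$.

Altogether $R'\le\sum_k\E[I_k;\cE]+C\sqrt\eps\,B+o(B)$. Letting $T\to\infty$ and then $\eps\to0$ proves (b).
\end{proof}

\subsection{Proof of the Main Result}
We first bound the initial phase of Algorithm~\ref{alg}. Let $s_\circ$ be the minimum, over all bases formed by actions, of the largest variance in the basis. Removing any $g-1$ actions leaves a spanning set, so $s_\circ\le s_{(g)}$.

\begin{lemma}\label{lem:alg}
The expected regret of Algorithm~\ref{alg} outside its TS phase is at most $CL^{3/2}\,\E M$. Let $\cE$ be the event that the TS phase is entered, and define $\cG$ with $\eps=1/10$. On $\cE\cap\cG$,
\begin{equation}\label{eq:enter}
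s_{(1)}\le2s_\circ^{2/3}T^{1/3},\qquad\Delta_{\min}\le8s_\circ/s_{(1)} .
\end{equation}
\end{lemma}
\begin{proof}
The first $Kn_0$ plays cost $O(L)$, the event $\cG^c$ contributes $o(1)$, and $\E M\ge c$. On $\cG$, each play costs at most $2C_0\sqrt L$, and $\hat s_+,\hat s_\circ$ are within a factor $e^{1/10}$ of $s_{(1)},s_\circ$. Moreover, $|a_k^\tr(\hat\theta-\theta)|\le v_n$ for all $k$. Hence a lead larger than $2v_n$ identifies the optimal arm, and otherwise $\Delta_{\min}\le4v_n$. The TS phase requires $v_n\le\delta_1$ and $\delta_2<\delta_1$, which gives \eqref{eq:enter}.

Put $\delta=\max\{s_\circ/s_{(1)},(s_\circ/T)^{1/3}\}$. The loop plays the basis at most $CLs_\circ/\max\{\delta,\Delta_{\min}\}^2$ times. Since $\Pr(\Delta_{\min}\le x\mid\tau)\le Cx$, the conditional expectation of this bound is at most
\[
CLs_\circ/\delta=CL\min\{s_{(1)},s_\circ^{2/3}T^{1/3}\}.
\]
There are also at most $T$ plays. So, given $\tau$, the loop costs at most $CL^{3/2}M$.

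Finally, commitment to an inferior arm requires $\delta_1\le\delta_2$, and thus $s_\circ^{2/3}T^{1/3}\le2s_{(1)}$. The chosen arm then has a gap of at most $2\delta_2\le4(s_\circ/T)^{1/3}$, which also bounds $\Delta_{\min}$. Given $\tau$, the expected cost is at most $C\min\{T(s_\circ/T)^{2/3},T\sqrt L\}\le C\sqrt L\,M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Part (a) of the Main Lemma and Lemma~\ref{lem:J}(i) give $\RTS(T)\le CB$.

For the lower bound, fix $\eps\le m(1)/2$ so small that every $h_k^\eps$ is positive. Apply Lemma~\ref{lem:low} with
\begin{equation}\label{eq:choice}
b_k\equiv L^{-7},\qquad S=TL^{-15}.
\end{equation}
Lemma~\ref{lem:count} gives $\Xi\le C_\eps m(S)/L$. Since $T\gamma^2b_k^2=\gamma^2LS\ge eS$, each expectation on the right side of Lemma~\ref{lem:low} is at least $(m(S)-\eps)/2\ge m(S)/4$. Hence $\RTS(T)\ge c\,m(S)\ge cL^{-15}m(T)$.

The lower bound on $R^*$ is Lemma~\ref{lem:lowM}. For the upper bound consider Algorithm~\ref{alg}. The first condition in \eqref{eq:enter} depends only on $\tau$ and implies $s_k\wedge T\le2M$ for every $k$. Since $J_k\le T\sqrt L$, Lemmas~\ref{lem:conc} and~\ref{lem:J}(i) give $\E[J_k;\cE]\le CL^2\,\E M$. The result follows from Lemma~\ref{lem:alg} and part (a) of the Main Lemma.
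\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
In case (i) put $P_1=P_2=\frac12\E[s]L^2$. In case (ii) put $P_1=\beta L^3/6$ and $P_2=\beta L^3/18$. In both cases $B=O(P_2)$, and we must show that
\[
\RTS(T)\sim hP_1,\qquad R^*(T)\sim h_0P_1+(h-h_0)P_2 .
\]

\noindent\emph{Upper bound for TS.}
The density of $\Delta_k$ is bounded, and equals $h_k+o(1)$ on $(0,1/L]$. By Lemma~\ref{lem:psi}, $\E\psi(s,1/L)\sim\E\psi(s,1)\sim P_1$, so gaps in $(1/L,1]$ contribute $o(B)$ to $\E I_k$. Together with Lemma~\ref{lem:J}(iii), this gives
\begin{equation}\label{eq:EI}
\E I_k\sim h_kP_1 .
\end{equation}
Now apply part (b) of the Main Lemma.

\medskip\noindent\emph{Lower bounds.}
In Lemma~\ref{lem:low}, the restriction $s\ge\eps$ lowers each expectation by at most $\eps L^2+L$. For TS use \eqref{eq:choice}, so that $\Xi=o(B)$. Lemma~\ref{lem:psi} then gives $\liminf\RTS(T)/P_1\ge h$ after letting $\eps\to0$.

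For an arbitrary policy take $S=T$. Put $b_k=1/L$ if $k$ is isolated, and $b_k(s)=L^{-1}\min\{1,1/s\}$ otherwise. In every term of $\Xi$ we have $b_k(s_k)s_k\le1/L$ and $\Delta_i\ge\eps$. Thus $\Xi\le C_\eps R(T)/L$, and Lemmas~\ref{lem:low} and~\ref{lem:psi} give the required lower bound on $R^*$ after letting $\eps\to0$.

\medskip\noindent\emph{Upper bound for $R^*$.}
Consider Algorithm~\ref{alg}. Since $\E M\le Km(T)$, Lemma~\ref{lem:alg} and the Main Lemma bound its regret by $\sum_k\E[I_k;\cE]+o(B)$. By \eqref{eq:EI}, it remains to treat case (ii) for an arm $k$ that is not isolated. For such an arm, $s_\circ\le\max_{i\ne k}s_i$.

By Lemma~\ref{lem:J}(iii) we may assume that $0<\Delta_k\le1$, where $I_k\le2J_k$. The following events then contribute $o(L^3)$:
\begin{itemize}
\item $\cG^c$, by Lemma~\ref{lem:conc};
\item $\{s_k\le L^2\}$, by Lemma~\ref{lem:J}(i) and $m(L^2)=O(\log L)$;
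\item $\{\max_{i\ne k}s_i>L\}$ and $\{A^*=j,\ |D_{ji}|\le8/L\}$ for distinct $i,j\ne k$, by Lemma~\ref{lem:J}(ii).
\end{itemize}
On the rest of $\cE$, \eqref{eq:enter} gives $\Delta_{\min}\le8L/s_k\le8/L$. Every inferior arm other than $k$ has a larger gap than this, so $\Delta_k=\Delta_{\min}$. Hence, by Lemma~\ref{lem:psi},
\[
\E[I_k;\cE]\le(h_k+o(1))\,\E\psi\big(s,\min\{8/L,8L/s\}\big)+o(L^3)=h_kP_2+o(L^3).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ng}]
A gamma variable has all positive moments. If $\alpha>1$, then $\E s=\beta/(\alpha-1)$. If $\alpha=1$, then $\Pr(s>x)=1-e^{-\beta/x}\sim\beta/x$. Since $g\ge2$ implies $h_0=0$, both cases follow from Theorem~\ref{thm:const}.

If $\alpha<1$, then $\Pr(s>x)\asymp\min\{1,x^{-\alpha}\}$ and $m(T)\asymp T^{1-\alpha}$. For $1\le x<T$, we have $M>x$ exactly when one variance exceeds $x$ and $g-1$ others exceed $(x^3/T)^{1/2}$. Therefore
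\[
x\Pr(M>x)\asymp x^{1-\alpha}\min\big\{1,(x^3/T)^{-(g-1)\alpha/2}\big\}.
\]
The right side is a monomial in $x$ on each of $[1,T^{1/3}]$ and $[T^{1/3},T]$. Its values at the three endpoints are $1$, $T^{(1-\alpha)/3}$ and $T^{1-g\alpha}$. Integrating against $dx/x$ shows that $\E M$ equals the largest of these up to a factor $O(L)$. Theorem~\ref{thm:rates} now gives both rates, and their exponents differ when $g\ge2$.
\end{proof}

\section{Discussion}\label{sec:discussion}
The results separate two roles of a moment condition. For TS to have regret $\widetilde O(\sqrt T)$, it is necessary and sufficient that $\Pr(s>x)=\widetilde O(x^{-1/2})$. For TS to match the best policy under a normal-gamma prior with $g\ge2$, it is necessary and sufficient that $\E s<\infty$. Below this threshold the optimal regret still benefits from the linear structure: it is $\widetilde O(T^{1/3})$ whenever $\E s_{(g)}^{2/3}<\infty$. The rate of TS does not.

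Several questions remain. We have not determined the logarithmic factors in Theorem~\ref{thm:rates}, nor the dependence of its constants on $K$ and $d$. Algorithm~\ref{alg} uses the horizon, and we assume exact posterior sampling. Finally, our proofs use the prior independence of $\theta$ and $\tau$. It would be of interest to locate the threshold when the scale of a shared parameter is coupled to the variances.

\appendix
\section{Additional Facts and Inequalities}
The lower bounds use the Bretagnolle--Huber inequality and the chain rule for relative entropy; see \citet[Theorem~14.2 and Lemma~15.1]{book}.

\begin{lemma}\label{lem:bh}
For probability measures $P,P'$ and any event $F$,
\[
P(F)+P'(F^c)\ge\tfrac12e^{-\mathrm{KL}(P,P')}.
\]
If $P,P'$ are the laws of $H_{T+1}$ under one policy in the environments $(\theta,\tau)$ and $(\theta',\tau)$, then
\[
\mathrm{KL}(P,P')=\tfrac12\sum_i\tau_i\big(a_i^\tr(\theta-\theta')\big)^2\,\E_P N_i .
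\]
\end{lemma}

The last step of the Main Lemma uses the following bound on the positive part of a Gaussian.

\begin{lemma}\label{lem:gauss}
If $U\sim\mathcal N(\mu,v^2)$, then $\E U_+^2\le(\mu_++2v)\,\E U_+$.
\end{lemma}
\begin{proof}
By scaling, let $v=1$. Integration by parts gives $\E U_+^2=\mu\,\E U_++\Pr(U>0)$. The quantities $\E[U\mid U>0]$ and $\E U_+^2/\E U_+$ are the means of the densities on $(0,\infty)$ proportional to $e^{\mu x-x^2/2}$ and $xe^{\mu x-x^2/2}$. Both are therefore increasing in $\mu$. For $\mu\ge0$ the first is at least $\sqrt{2/\pi}>1/2$, so $\Pr(U>0)\le2\,\E U_+$ and the claim follows. For $\mu<0$ the second is at most its value at $\mu=0$, which is at most $2$.
\end{proof}

\end{document}
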